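\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Exact uncertainty sets and convex chance constraints\\ for correlated lognormal parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For Gaussian parameters, a linear chance constraint is equivalent to a robust constraint over an ellipsoid. We ask whether such an exact uncertainty set exists for the standard model of positive-valued parameters, the lognormal vector with an arbitrary log-covariance matrix $\Sigma$. The answer is governed by the smallest $K$ with $\Sigma\circ\Sigma\preceq K^2\Sigma$, where $\circ$ is the entrywise product. Write the violation probability as $\Phi(-z)$. For nonnegative decisions and $z\ge C(K+K^3)$, the chance constraint is convex and equals the robust constraint over a compact convex subset of the positive orthant. The same holds for decisions of arbitrary sign if $CK\le z\le c/K$. The constants do not depend on the dimension. In particular, Value-at-Risk is convex in the multi-asset Black--Scholes model at these levels. For Brownian paths, autoregressive series and hierarchical sector models, $K$ is at most twice the largest volatility. Examples show that the lower limit $CK$ is optimal up to a constant, that the upper limit $c/K$ is optimal up to a logarithm, and that small volatilities and positive correlations alone guarantee convexity at no level.\\

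\noindent\textbf{Keywords:} Robust optimization, uncertainty set, chance constraint, lognormal distribution, Value-at-Risk, Ehrhard's inequality.\\

\noindent\textbf{Mathematics subject classification:} 90C15, 90C17, 60E15, 91G70
\end{abstract}

\section{Introduction}\label{sect:intro}

In robust optimization, an uncertainty set is usually chosen with a probabilistic goal in mind. Given a random vector $a\in\R^m$, we want every robust feasible solution to satisfy the chance constraint
\begin{equation}\label{eq:cc}
\prob{a^\T x\ge b}\ge 1-\eps ,
\end{equation}
and we want to lose as few solutions of \eqref{eq:cc} as possible. The best possible set is an \emph{exact} one, which loses none. It can exist only if \eqref{eq:cc} is a convex constraint.

The classical example is the Gaussian one. For $\eps\le1/2$, \eqref{eq:cc} is then a second-order cone constraint \cite{Kat63,Pan63}, namely the robust counterpart for the ellipsoidal set of \cite{Ben98}. Convexity also holds for elliptical distributions \cite{Hen07} and for symmetric log-concave ones \cite{Lag05}, the latter by a theorem on floating bodies \cite{Mey91}. Convexity for sufficiently small $\eps$ has been studied for separable constraints \cite{Hen08} and for skewed generalized hyperbolic distributions \cite{Zha25,Zha26}. In most other cases one settles for a conservative convex approximation \cite{Nem06}. In finance, the same question asks whether Value-at-Risk is subadditive, which is false in general \cite{Art99}.

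Prices, yields and supplies are positive, and a large ellipsoid does not respect this. For this reason, Tanaka, Li, Yamanaka, Fukuda and Yamashita \cite{Tan26} introduced a tractable uncertainty set that stays in the positive orthant. It is built from the function $g(t)=t-\ln t-1$ and a matrix intended to model correlation. They proved a probabilistic guarantee for \emph{independent} lognormal parameters, with an uncertainty level that grows with $m$. Their guarantee covers arbitrary constraint functions, but it is only a sufficient condition. This raises the question of which positive set plays, for correlated lognormal parameters, the role that the ellipsoid plays for Gaussian ones, and whether there is such a set at all.

The lognormal distribution is neither symmetric nor log-concave, so the results above do not apply. The closest work that we know is that of Gach and Hochgerner \cite{Gac26}, who obtained concavity and convexity of quantiles of lognormal portfolios asymptotically in the tails. We are not aware of a result for correlated parameters that gives a level valid for all decisions and independent of the dimension.

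In this paper we prove such a result (Theorem~\ref{thm:main}). The level depends on the covariance matrix only through one generalized eigenvalue $K$. For nonnegative decisions, an exact positive uncertainty set exists for all $\eps$ below a threshold determined by $K$. For decisions of arbitrary sign, it exists in a window of levels, which expands to all of $(0,1/2)$ as $K\to0$. We also show that both ends of the window are real. Convexity can fail at any prescribed level with three positively correlated parameters of arbitrarily small volatility. With four parameters and decisions of both signs, it can fail at all sufficiently small levels.

The proof is geometric. In Gaussian coordinates, $K$ bounds the curvature of the hypersurface on which the constraint is active. We show that the Gaussian mean curvature of this hypersurface is almost constant, and that it dominates all other terms in the second derivative of the quantile.

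The paper is organized as follows. Section~\ref{sect:pre} fixes notation and recalls the Gaussian inequalities that we use. Section~\ref{sect:model} states the main theorem, constructs the exact set, and bounds $K$ for common models. Section~\ref{sect:proof} contains the proof, and Section~\ref{sect:sharp} the counterexamples. Section~\ref{sect:conc} lists what remains open.

\section{Preliminaries}\label{sect:pre}

\subsection{Basic definitions and notation}

We write $\R^m_+$ and $\R^m_{++}$ for the nonnegative and positive orthants, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor. The standard Gaussian measure on $\R^m$ is $\gamma$. The standard normal density and distribution function are $\phi$ and $\Phi$. We use the elementary bounds
\begin{equation}\label{eq:mills}
\max\{s,\tfrac12\}\le\frac{\phi(s)}{\Phi(-s)}\le s+1,\qquad s\ge0 .
\end{equation}
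The letters $C,c$ denote positive absolute constants whose values may change. We write $A\lesssim B$ for $A\le CB$, and $A\lesssim_K B$ for $A\le Ce^{CK^2}B$. The norm of $L^k(\nu)$ is $\|\cdot\|_{k,\nu}$.

\subsection{Chance constraints and exact uncertainty sets}

Throughout, $m\ge2$, and $\ln a=(\ln a_1,\dots,\ln a_m)^\T$ is normal with mean $\mu$ and positive definite covariance matrix $\Sigma$. We call $\sqrt{\Sigma_{ii}}$ the volatility of $a_i$, and denote the largest volatility by $\sigma_{\max}$. We write $\eps=\Phi(-z)$ with $z>0$, and define
\[
q_\eps(x)\coloneqq\inf\left\{t\in\R\;\middle|\;\prob{a^\T x\le t}\ge\eps\right\}.
\]
This function is positively homogeneous, and \eqref{eq:cc} is equivalent to $q_\eps(x)\ge b$. The Value-at-Risk of the portfolio $x$ is $-q_\eps(x)$.

\begin{dfn}
Let $\mathcal X$ be $\R^m_+$ or $\R^m$. A nonempty set $\mathcal U\subseteq\R^m$ is \emph{safe} on $\mathcal X$ if, for all $x\in\mathcal X$ and $b\in\R$, the robust constraint $\inf_{a\in\mathcal U}a^\T x\ge b$ implies \eqref{eq:cc}. It is \emph{exact} on $\mathcal X$ if the two constraints are always equivalent.
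\end{dfn}

Thus $\mathcal U$ is safe if and only if $\inf_{a\in\mathcal U}a^\T x\le q_\eps(x)$ on $\mathcal X$ (cf.\ \cite{Ber18}), and exact if and only if equality holds. If $q_\eps$ is not concave on $\mathcal X$, then no set is exact.

\subsection{Gaussian inequalities}

\begin{thm}\label{thm:gauss}
Let $d\colon\R^m\to\R$ be $1$-Lipschitz, and consider $\Psi(u)\coloneqq\Phi^{-1}(\gamma\{d\le u\})$ on the interval where it is finite.
\begin{enumerate}
\item[(a)] (Isoperimetry \cite{Bor75}.) We have $\Psi(u+s)\ge\Psi(u)+s$ for $s\ge0$.
\item[(b)] (Ehrhard \cite{Ehr83}.) If $d$ is convex, then $\Psi$ is concave.
\end{enumerate}
\end{thm}

We call a probability measure $\nu$ \emph{admissible} if it has a density $e^{-V}$ such that $V(\xi)-\|\xi\|^2/4$ is convex, with the value $+\infty$ allowed. By Caffarelli's theorem \cite{Caf00}, such a measure is the image of $\gamma$ under a $\sqrt2$-Lipschitz map. The Gaussian moment inequalities \cite{Pis86,Led01} therefore give the following.

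\begin{thm}\label{thm:adm}
Let $\nu$ be admissible.
\begin{enumerate}
\item[(a)] For smooth $G$ and $2\le k\le32$, we have $\|G-\int G\,d\nu\|_{k,\nu}\lesssim\|\nabla G\|_{k,\nu}$.
\item[(b)] If $G>0$ and $\ln G$ is $2K$-Lipschitz, then $\|G^{\pm1}\|_{32,\nu}\lesssim_K\bar G^{\pm1}$, where $\bar G\coloneqq\exp\int\ln G\,d\nu\le\|G\|_{2,\nu}$.
\end{enumerate}
\end{thm}

\section{Exact uncertainty model for lognormal parameters}\label{sect:model}

\subsection{The main theorem}

\begin{dfn}
We denote by $K=K(\Sigma)$ the smallest positive number such that
\begin{equation}\label{eq:K}
\Sigma\circ\Sigma\preceq K^2\Sigma,\qquad\text{where }(\Sigma\circ\Sigma)_{ij}\coloneqq\Sigma_{ij}^2 .
\end{equation}
\end{dfn}

\begin{thm}\label{thm:main}
There are absolute constants $C_0,c_0>0$ such that the following statements hold for all $m$, $\mu$ and $\Sigma$, with $\eps=\Phi(-z)$.
\begin{enumerate}
\item[(i)] If $z\ge C_0(K+K^3)$, then $q_\eps$ is concave on $\R^m_+$.
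\item[(ii)] If $C_0K\le z\le c_0/K$, then $q_\eps$ is concave on $\R^m$.
\end{enumerate}
\end{thm}

Part (i) concerns supply and return constraints with $x\ge0$, which are the ones that motivate positivity in \cite{Tan26}. Part (ii) also covers cost constraints $a^\T x\le b$ and long--short portfolios.

\begin{cor}\label{cor:set}
Let $\mathcal X=\R^m_+$ in case (i) and $\mathcal X=\R^m$ in case (ii). Then
\[
\mathcal U_\eps\coloneqq\operatorname{conv}\left\{\mathbb E\left[a\mid a^\T x=q_\eps(x)\right]\;\middle|\;x\in\mathcal X,\ \|x\|=1\right\}
\]
is a compact convex subset of $\R^m_{++}$, and it is exact on $\mathcal X$. Hence every solution in $\mathcal X$ that is robust feasible for some safe set is robust feasible for $\mathcal U_\eps$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:hess} below, $q_\eps$ is smooth away from the origin and the conditional expectation equals $\nabla q_\eps(x)$. Thus $\mathcal U_\eps$ is the convex hull of a compact subset of $\R^m_{++}$. Concavity and homogeneity give $q_\eps(x')\le\nabla q_\eps(x)^\T x'$ for $x,x'\in\mathcal X$ with $x\ne0$, with equality when $x'$ is a nonnegative multiple of $x$. Therefore $q_\eps(x')=\min_{a\in\mathcal U_\eps}a^\T x'$.
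\end{proof}

\begin{remark}
In case (i), the constraint $\prob{\sum_i a_ih_i(y)\ge h_0(y)}\ge1-\eps$ is also convex in $y$ whenever $h_1,\dots,h_m$ are nonnegative and concave and $h_0$ is convex. Indeed, it is an intersection of convex constraints indexed by $a\in\mathcal U_\eps$.
\end{remark}

\subsection{Evaluation of the parameter $K$}

The number $K^2$ is the largest eigenvalue of $\Sigma^{-1}(\Sigma\circ\Sigma)$, so it is easy to compute. It scales as $K(t\Sigma)=\sqrt t\,K(\Sigma)$. The next proposition shows that it is comparable to $\sigma_{\max}$ in many models, including very ill-conditioned ones. We fix vectors $\ell^1,\dots,\ell^m\in\R^m$ with $(\ell^i)^\T\ell^j=\Sigma_{ij}$.

\begin{prop}\label{prop:K}
\begin{enumerate}
\item[(a)] If the correlation matrix has condition number $\kappa$, then $\sigma_{\max}\le K\le\sqrt\kappa\,\sigma_{\max}$.
\item[(b)] If $\Sigma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums, then $K\le2\sigma_{\max}$.
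\item[(c)] Passing to a principal submatrix does not increase $K$, and $K(\Sigma_1\otimes\Sigma_2)=K(\Sigma_1)K(\Sigma_2)$.
\end{enumerate}
\end{prop}
\begin{proof}
The diagonal of \eqref{eq:K} gives $K\ge\sigma_{\max}$. Write $\Sigma=\Delta R\Delta$, where $R$ is the correlation matrix and $\Delta$ is diagonal. The Schur product theorem gives $R\circ R\preceq\lambda_{\max}(R)I$. Hence $\Sigma\circ\Sigma\preceq\lambda_{\max}(R)\Delta^4\preceq\kappa\sigma_{\max}^2\Sigma$, which proves (a).

For (b), there are $k_i,c_{ij}\ge0$ with $y^\T\Sigma^{-1}y=\sum_ik_iy_i^2+\sum_{i<j}c_{ij}(y_i-y_j)^2$. This form equals $\|u\|^2$ when $y_i=u^\T\ell^i$. Applying this to the rows of a symmetric matrix $M$, we get
\[
\sum_ik_i\|M\ell^i\|^2+\sum_{i<j}c_{ij}\|M(\ell^i-\ell^j)\|^2=\|M\|^2 .
\]
Define $(\mathcal TM)_i\coloneqq(\ell^i)^\T M\ell^i$. Then $\mathcal T\mathcal T^*=\Sigma\circ\Sigma$, so $K$ is the operator norm of $\Sigma^{-1/2}\mathcal T$. For $y=\mathcal TM$ we have $|y_i|\le\sigma_{\max}\|M\ell^i\|$ and
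\[
|y_i-y_j|=|(\ell^i+\ell^j)^\T M(\ell^i-\ell^j)|\le2\sigma_{\max}\|M(\ell^i-\ell^j)\| .
\]
Thus $y^\T\Sigma^{-1}y\le4\sigma_{\max}^2\|M\|^2$. Finally, (c) follows from \eqref{eq:K}, because the entrywise square commutes with both operations.
\end{proof}

\begin{example}
Part (b) applies to Brownian motion observed at arbitrary times, to stationary first-order autoregressive series with a nonnegative coefficient, and to Gaussian random walks indexed by a tree. Restricting the last model to the leaves gives $\ln a_i$ as a sum of independent market, sector and individual terms, with any number of layers. In all these cases the levels in Theorem~\ref{thm:main} depend only on $\sigma_{\max}$, however many parameters there are and however close to one their correlations are. Part (c) extends this to several assets observed at several dates.
\end{example}

\section{Concavity of the quantile}\label{sect:proof}

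In this section we prove Theorem~\ref{thm:main}. We realize $a_i=\exp(\mu_i+(\ell^i)^\T\xi)$ with $\xi$ distributed according to $\gamma$, and regard $Y_v\coloneqq v^\T a$ as a function of $\xi$. The symbol $\nabla$ refers to $\xi$, except in $\nabla q_\eps$.

\subsection{Computation of the second derivative}

The first lemma is the only place where \eqref{eq:K} is used.

\begin{lemma}\label{lem:point}
For every $v\ne0$, the gradient $\nabla Y_v$ vanishes nowhere, and
\[
\|\nabla^2Y_v\|\le K\|\nabla Y_v\|,\qquad\|\nabla^3Y_v\|\le K^2\|\nabla Y_v\| .
\]
In particular, $\ln\|\nabla Y_v\|$ is $K$-Lipschitz.
\end{lemma}
\begin{proof}
With $y_i=v_ia_i$, we have $\nabla^kY_v=\sum_iy_i(\ell^i)^{\otimes k}$. Hence $\|\nabla^kY_v\|^2=y^\T\Sigma^{\circ k}y$, where $\Sigma^{\circ k}$ is the entrywise power. Now use $\Sigma\succ0$, \eqref{eq:K}, and $\Sigma^{\circ3}\preceq K^2\Sigma^{\circ2}$, which follows from the Schur product theorem.
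\end{proof}

Fix $x\ne0$ and set
\[
X\coloneqq Y_x,\qquad\rho\coloneqq\|\nabla X\|,\qquad n\coloneqq\nabla X/\rho,\qquad t\coloneqq q_\eps(x),
\]
as well as $D\coloneqq\{X\le t\}$ and $S\coloneqq\{X=t\}$. Let $\gamma^+$ be the surface measure on a level set of $X$, weighted by the Gaussian density. We put $P\coloneqq\gamma^+(S)$ and $\omega\coloneqq\gamma^+|_S/P$, and we abbreviate $\|\cdot\|_{k,\omega}$ to $\|\cdot\|_k$. The Gaussian divergence of a vector field $V$ is $\delta V\coloneqq\operatorname{div}V-\xi^\T V$, and $H\coloneqq\delta n$ is the Gaussian mean curvature.

Call a smooth function \emph{moderate} if it and each of its derivatives grow at most exponentially in $\|\xi\|$. The functions $Y_v$, $\rho$ and $1/\rho$ are moderate, and so is every function that we integrate by parts below. For moderate $G$, the divergence theorem, applied with a cutoff, gives
\[
I_G(s)\coloneqq\int_{\{X=s\}}\frac G\rho\,d\gamma^+=\int_{\{X\le s\}}\delta\Big(\frac{Gn}\rho\Big)\,d\gamma .
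\]
In particular, $I_G$ is finite and continuous. By the coarea formula it is the density of the image of $G\gamma$ under $X$, and so $I_G'=I_{\delta(Gn/\rho)}$. Moreover, for a moderate field $V$,
\begin{equation}\label{eq:tang}
V^\T n\equiv0\quad\Longrightarrow\quad\int\frac{\delta V}{\rho}\,d\omega=0 ,
\end{equation}
because $\int\chi(X)\,\delta V\,d\gamma=0$ for every test function $\chi$.

Next, fix $v$ not parallel to $x$, and set $Y\coloneqq Y_v$, $\bar Y\coloneqq I_Y(t)/I_1(t)$, and
\[
Z\coloneqq\frac{Y-\bar Y}\rho,\qquad\psi\coloneqq\frac{n^\T\nabla Y}\rho,\qquad W\coloneqq\frac{\nabla Y-\psi\nabla X}\rho,\qquad w\coloneqq\|W\| .
\]
Note that $\int Z\,d\omega=0$ and $W^\T n\equiv0$. The next lemma is a geometric form of the sensitivity formulas of \cite{Gou00}.

\begin{lemma}\label{lem:hess}
The function $q_\eps$ is smooth on $\R^m\setminus\{0\}$, and $\partial_vq_\eps(x)=\bar Y=\mathbb E[Y\mid X=t]$. Moreover,
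\begin{equation}\label{eq:Q}
-I_1(t)\,\partial_v^2q_\eps(x)=I'_{(Y-\bar Y)^2}(t)=PQ,\qquad Q\coloneqq\int\left(HZ^2+2Z\psi-Z^2\,n^\T\nabla\ln\rho\right)d\omega .
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be moderate and independent of $x$. Iterating $I_G'=I_{\delta(Gn/\rho)}$ shows that $\int Ge^{i\lambda X}d\gamma$ decays faster than any power of $\lambda$, locally uniformly in $x\neq0$. The same is true of its derivatives in $x$. By Fourier inversion, $I_G(s)$ is smooth in $(x,s)$, and $\partial_vI_G=-I'_{GY}$.

Testing against a function of $s$ shows that $F(x,s)\coloneqq\prob{Y_x\le s}$ satisfies $\partial_sF=I_1$ and $\partial_vF=-I_Y$. Hence $F$ is smooth. Since $S$ is nonempty, $I_1(t)>0$, and the implicit function theorem applies to $F(x,q_\eps(x))=\eps$. Differentiating this identity once and twice gives the formula for $\partial_vq_\eps$ and the first equality in \eqref{eq:Q}. The second equality follows by expanding $\delta((Y-\bar Y)^2n/\rho)$.
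\end{proof}

Our goal is thus to show that $Q>0$. We need the following pointwise bounds.

\begin{lemma}\label{lem:W}
We have $w>0$, the function $\ln w$ is $2K$-Lipschitz, $\|\nabla\psi\|\le2Kw$, and $\|\nabla W\|\le4Kw$.
\end{lemma}
\begin{proof}
Since $\rho w=\min_\lambda\|\nabla Y_{v-\lambda x}\|$, the first two claims follow from Lemma~\ref{lem:point}. At a given point, apply that lemma with $\lambda$ equal to the value of $\psi$ there. This shows that $M\coloneqq(\nabla^2Y-\psi\nabla^2X)/\rho$ satisfies $\|M\|\le Kw$. The remaining claims follow from
\[
\nabla\psi=Mn+\frac{\nabla^2X}{\rho}W,\qquad\nabla W=M-n(\nabla\psi)^\T-W(\nabla\ln\rho)^\T .\qedhere
\]
\end{proof}

\subsection{Concentration of the mean curvature}

For the rest of this section we make the following assumption.

\begin{assum}\label{assum}
One of the two cases below holds, where $C_0\ge2$ and $c_0\le1/48$.
\begin{enumerate}
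\item[(i)] $x\in\R^m_+$ and $z\ge C_0(K+K^3)$. In this case $X$ and $D$ are convex.
\item[(ii)] $C_0K\le z\le c_0/K$.
\end{enumerate}
\end{assum}

We will take $c_0$ small and $C_0$ large; the constants $C,c$ do not depend on this choice. Put $u_0\coloneqq1/(8K)$. In case (ii) we have $u_0\ge1$ and $z\le u_0/6$.

Let $d$ be the signed distance to $S$, negative inside $D$, and let $D_u\coloneqq\{d\le u\}$. The principal curvatures $\kappa_i$ at $p\in S$ are the eigenvalues of $\nabla^2X/\rho$ on the tangent space. They satisfy $\sum_i\kappa_i^2\le K^2$ and $H=\sum_i\kappa_i-p^\T n$.

\begin{lemma}\label{lem:tube}
The map $(p,u)\mapsto p+un(p)$ is a diffeomorphism from $S\times(-\frac1{3K},\frac1{3K})$ onto $\{|d|<\frac1{3K}\}$, and $d(p+un(p))=u$. In these coordinates $d\gamma=PJ(p,u)\,d\omega(p)\,du$. For $|u|\le2u_0$, we have $\|\nabla^2d\|\le2K$ and
\begin{equation}\label{eq:J}
e^{uH-u^2/2-1}\le J(p,u)\le e^{uH-u^2/2}.
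\end{equation}
\end{lemma}
\begin{proof}
For $p\in S$ and $\|h\|\le2/(3K)$, Lemma~\ref{lem:point} and Taylor's formula give
\[
|X(p+h)-t-\rho(p)\,n(p)^\T h|\le\tfrac12Ke^{2/3}\rho(p)\|h\|^2\le\tfrac32K\rho(p)\|h\|^2 .
\]
Hence the two open balls of radius $1/(3K)$ tangent to $S$ at $p$ lie in $\{X<t\}$ and $\{X>t\}$, respectively. It follows that $p$ is the unique nearest point of $S$ to $p+un(p)$ when $|u|<1/(3K)$. Conversely, every point lies on the normal through a nearest point of $S$. The Jacobian of the map is $\prod_i(1+u\kappa_i)>0$, which proves the first claim.

The eigenvalues of $\nabla^2d$ are $0$ and $\kappa_i/(1+u\kappa_i)$. Including the Gaussian density in the Jacobian, we obtain
\[
\ln J=uH-\frac{u^2}2-\sum_ig(1+u\kappa_i),
\]
where $g$ is the function from Section~\ref{sect:intro}. Since $0\le g(1+s)\le s^2$ for $|s|\le1/4$, \eqref{eq:J} follows.
\end{proof}

Let $\Psi(u)\coloneqq\Phi^{-1}(\gamma(D_u))$, so that $\Psi(0)=-z$. Since $H$ grows at most linearly, $\int J(p,u)\,d\omega$ is finite and continuous in $u$. Hence
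\begin{equation}\label{eq:per}
\phi(\Psi(u))\,\Psi'(u)=P\int J(p,u)\,d\omega,\qquad|u|<2u_0 .
\end{equation}
By isoperimetry, $\alpha\coloneqq\Psi'(0)=P/\phi(z)\ge1$. We define $\zeta\coloneqq\alpha z$ in case (i) and $\zeta\coloneqq z$ in case (ii). In both cases,
\begin{equation}\label{eq:r}
r\coloneqq\zeta/K\ge C_0(1+K^2)/2 .
\end{equation}
Consequently, any factor $Ce^{CK^2-cr}$ is as small as we wish once $C_0$ is large.

For convex sets, Ehrhard's inequality is known to bound the mean of $H$ from above; see \cite{Kol17}. The next lemma shows that, under our curvature bound, $H$ is concentrated within $O(K)$ of $\zeta$.

\begin{lemma}\label{lem:H}
We have $\int e^{u_0|H-\zeta|}\,d\omega\le C$.
\end{lemma}
\begin{proof}
We begin with the lower tail. We have $\Psi(-u_0)\le-z-\alpha u_0$ in case (i), by Ehrhard's inequality and the convexity of $d$. In case (ii), isoperimetry gives $\Psi(-u_0)\le-z-u_0$. By \eqref{eq:mills} and $\phi(z)=P/\alpha$, both cases yield
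\[
\gamma(D_{-u_0})\le\frac P{\zeta+u_0}\,e^{-\zeta u_0-u_0^2/2}.
\]
Let $s_1\coloneqq1/(8(\zeta+u_0))$. Then $s_1\le u_0$ because $\zeta\ge K$, and so $s_1^2\le1/8$. If $H(p)\le\zeta$ and $0\le s\le s_1$, then \eqref{eq:J} gives $J(p,-u_0-s)\ge c\,e^{-u_0H-u_0^2/2}$. Therefore
\[
\gamma(D_{-u_0})\ge cPs_1e^{-u_0^2/2}\int_{\{H\le\zeta\}}e^{-u_0H}\,d\omega .
\]
Comparing the two bounds, we obtain $\int_{\{H\le\zeta\}}e^{u_0(\zeta-H)}d\omega\le C$.

Consider now the upper tail in case (i). By Theorem~\ref{thm:gauss}, $\Psi'(u_0)\le\alpha$ and $u_0\le\Psi(u_0)+z\le\alpha u_0$. Thus
\[
\phi(\Psi(u_0))\,\Psi'(u_0)\le\alpha\,\phi(z)\,e^{z\alpha u_0-u_0^2/2}=Pe^{\zeta u_0-u_0^2/2}.
\]
By \eqref{eq:per} and \eqref{eq:J}, this gives $\int e^{u_0(H-\zeta)}d\omega\le e$.

In case (ii), isoperimetry, \eqref{eq:mills} and $z\le u_0/2$ give
\[
1-\gamma(D_{u_0})\le\Phi(z-u_0)\le\frac{2P}{u_0}\,e^{\zeta u_0-u_0^2/2}.
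\]
On the other hand, integrating \eqref{eq:J} over $u_0\le u\le u_0+1/u_0$ gives
\[
1-\gamma(D_{u_0})\ge\frac{cP}{u_0}\,e^{-u_0^2/2}\int_{\{H\ge\zeta\}}e^{u_0H}\,d\omega .
\]
Comparing these two bounds completes the proof.
\end{proof}

Let $E\coloneqq\{p\in S\mid|H-\zeta|\le\zeta/2\}$. Outside $E$ we have $u_0|H-\zeta|\ge r/16$, so Lemma~\ref{lem:H} implies
\begin{equation}\label{eq:bad}
\omega(S\setminus E)\le\int_{S\setminus E}e^{u_0|H-\zeta|/2}\,d\omega\lesssim e^{-cr},\qquad\|(H-\zeta)1_{S\setminus E}\|_2\lesssim Ke^{-cr}.
\end{equation}

\subsection{Comparison with a log-concave measure}

Theorem~\ref{thm:adm} does not apply to the surface measure $\omega$. We therefore compare $\omega$ with an admissible measure that lives near $S$. Put $s_0\coloneqq1/(8(1+\zeta))$ in case (i) and $s_0\coloneqq1/8$ in case (ii), so that $s_0\le\min\{1/8,u_0\}$. We call a continuous function $G\ge0$ \emph{steady} if
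\[
G(p)\le4\,G(p-sn(p))\qquad\text{for all }p\in S,\ 0\le s\le s_0 .
\]
For example, $G$ is steady if $\ln G$ is $2K$-Lipschitz.

\begin{lemma}\label{lem:comp}
There is an admissible measure $\nu$ with the following properties.
\begin{enumerate}
\item[(a)] If $G$ is steady and $1\le k\le8$, then $\|G\|_k\lesssim\|G\|_{2k,\nu}$.
\item[(b)] If $G$ is steady and $K>1$, then $\|G\|_2\lesssim\|G\|_{2,\nu}+e^{-cr}\|G\|_{8,\nu}$.
\item[(c)] If $\ln G$ is $2K$-Lipschitz, then $\|G\|_{2,\nu}\lesssim\|G\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first construct $\nu$ so that, in the coordinates of Lemma~\ref{lem:tube},
\begin{equation}\label{eq:dens}
d\nu\ge\frac c{s_0}\,e^{-s_0|H-\zeta|}\,d\omega\,du\qquad\text{for }-s_0\le u\le0 .
\end{equation}
In case (i), let $\nu\coloneqq\gamma|_D/\eps$, which is admissible because $D$ is convex. By \eqref{eq:mills}, $P/\eps\ge c\alpha(1+z)\ge c/s_0$, so \eqref{eq:dens} follows from \eqref{eq:J}.

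In case (ii), choose a smooth function $\chi$ with $\chi(u)=u$ for $|u|\le u_0$ that is constant on each of the half-lines $\pm u\ge2u_0$. We can arrange that $|\chi|\le2u_0$, $|\chi'|\le1$ and $|\chi''|\le C/u_0$. Let $\nu\coloneqq N^{-1}e^{-z\chi(d)}\gamma$, where $N$ is the normalizing constant. By Lemma~\ref{lem:tube}, $\|\nabla^2(z\chi(d))\|\le CKz\le Cc_0$, so $\nu$ is admissible if $c_0$ is small.

By \eqref{eq:J} and Lemma~\ref{lem:H}, the region $|d|\le u_0$ contributes at most
\[
P\iint e^{u_0|H-z|-u^2/2}\,du\,d\omega\lesssim P
\]
to $N$. By isoperimetry and $z\le u_0/6$, its complement contributes at most
\[
2e^{2zu_0}\Phi(z-u_0)\le2e^{2zu_0-(u_0-z)^2/2}\le2e^{-z^2/2}\lesssim P .
\]
Thus $N\lesssim P$, and \eqref{eq:dens} again follows from \eqref{eq:J}.

For steady $G$ and $1\le k\le8$, \eqref{eq:dens} implies
\begin{equation}\label{eq:trace}
\int G^{2k}e^{-s_0|H-\zeta|}\,d\omega\lesssim\int G^{2k}\,d\nu .
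\end{equation}
The Cauchy--Schwarz inequality and Lemma~\ref{lem:H} now give (a).

If $K>1$, we are in case (i), and $s_0|H-\zeta|\le1$ on $E$. Hence \eqref{eq:trace} gives $\|G1_E\|_2\lesssim\|G\|_{2,\nu}$. Also $\|G1_{S\setminus E}\|_2\le\omega(S\setminus E)^{1/4}\|G\|_4$. Together with (a) and \eqref{eq:bad}, this proves (b).

It remains to prove (c). If $K\le1$, then Theorem~\ref{thm:adm}(b) and part (a), applied to $1/G$, give
\[
\|G\|_{2,\nu}\lesssim\bar G\lesssim\|1/G\|_2^{-1}\le\|G\|_2 .
\]
Suppose that $K>1$. Then $z\ge1$, so $P/\eps\le2\zeta$ by \eqref{eq:mills}. Let
\[
D'\coloneqq\{p-sn(p)\mid p\in E,\ 0\le s\le u_0/2\}.
\]
On $D'$ we have $J(p,-s)\le e^{-s\zeta/2}$ and $G(p-sn(p))\lesssim G(p)$. Integrating in $s$ gives $\int_{D'}G^2d\nu\lesssim\|G\|_2^2$. By Ehrhard's inequality, \eqref{eq:J} and \eqref{eq:bad},
\[
\nu(D\setminus D')\le\frac{\Phi(-z-\alpha u_0/2)}{\Phi(-z)}+2\zeta\int_{S\setminus E}e^{u_0|H-\zeta|/2}\,d\omega\int_0^\infty e^{-s\zeta}\,ds\lesssim e^{-cr},
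\]
where we used $\Phi(-z-s)\le e^{-zs}\Phi(-z)$. Therefore, by Theorem~\ref{thm:adm}(b) and \eqref{eq:r},
\[
\int_{D\setminus D'}G^2\,d\nu\le\nu(D\setminus D')^{1/2}\|G\|_{4,\nu}^2\le Ce^{CK^2-cr}\|G\|_{2,\nu}^2\le\tfrac12\|G\|_{2,\nu}^2 .
\]
Adding the two integrals proves (c).
\end{proof}

\subsection{Moment estimates on the level set}

Let $T\coloneqq\|w\|_2>0$. We first bound the functions that appear in $Q$ from above in terms of $T$.

\begin{lemma}\label{lem:upper}
There is a constant $\lambda$ such that $\|\psi-\lambda\|_2\lesssim KT$. Moreover, $\|w\|_4\lesssim_KT$ and $\|Z\|_4\lesssim_KT$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:W} and~\ref{lem:comp}(c), $\|w\|_{2,\nu}\lesssim T$. Then $\|w\|_{32,\nu}\lesssim_KT$ by Theorem~\ref{thm:adm}(b), and $\|w\|_4\lesssim_KT$ by Lemma~\ref{lem:comp}(a).

Let $\lambda\coloneqq\int\psi\,d\nu$ and $G\coloneqq|\psi-\lambda|+Kw$. Since $\|\nabla\psi\|\le2Kw$, the function $G$ is steady, and Theorem~\ref{thm:adm}(a) gives
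\[
\|G\|_{2,\nu}\lesssim KT,\qquad\|G\|_{32,\nu}\lesssim_KKT .
\]
Hence $\|G\|_2\lesssim KT$. This follows from Lemma~\ref{lem:comp}(a) if $K\le1$, and from Lemma~\ref{lem:comp}(b) and \eqref{eq:r} if $K>1$.

Finally, let $\tilde Y$ be $Y-\lambda X$ minus its mean under $\nu$, and let $\bar\rho\coloneqq\exp\int\ln\rho\,d\nu$. We have $\|\nabla\tilde Y\|\le\rho\,(w+|\psi-\lambda|)$. H\"older's inequality and Theorem~\ref{thm:adm} give
\[
\|\tilde Y\|_{16,\nu}\lesssim\|\nabla\tilde Y\|_{16,\nu}\lesssim_K\bar\rho\,T .
\]
By Lemma~\ref{lem:point}, the functions $|\tilde Y|+\|\nabla\tilde Y\|$, $\rho$ and $1/\rho$ are steady. Thus $\|\tilde Y\|_8\lesssim_K\bar\rho\,T$ and $\|\rho^{\pm1}\|_8\lesssim_K\bar\rho^{\,\pm1}$.

Since $X$ is constant on $S$, there is a constant $y_0$ with $Z=(\tilde Y-y_0)/\rho$ on $S$. From $\int Z\,d\omega=0$ and Jensen's inequality we obtain
\[
|y_0|=\frac{|\int\tilde Y\rho^{-1}d\omega|}{\int\rho^{-1}d\omega}\le\|\tilde Y\|_2\,\|\rho^{-1}\|_2\,\|\rho\|_1\lesssim_K\bar\rho\,T .
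\]
Therefore $\|Z\|_4\le\|\tilde Y-y_0\|_8\|\rho^{-1}\|_8\lesssim_KT$.
\end{proof}

The next lemma goes in the opposite direction. It is a reverse Poincar\'e inequality on $S$, and its proof uses a Bochner-type identity.

\begin{lemma}\label{lem:lower}
We have $T^2\lesssim(1+K\zeta)\|Z\|_2^2$.
\end{lemma}
\begin{proof}
Let $h\coloneqq\delta W$. Applying \eqref{eq:tang} to $V=(Y-\bar Y)W$, we get
\begin{equation}\label{eq:CR}
T^2=-\int Zh\,d\omega\le\|Z\|_2\|h\|_2 .
\end{equation}
To estimate $h$, let $\nabla_WW$ be the derivative of $W$ along $W$. Direct differentiation gives
\[
\delta(hW-\nabla_WW)=h^2-w^2-\operatorname{tr}\big((\nabla W)^2\big).
\]
Differentiating $W^\T\nabla X\equiv0$ along $W$ shows that $-n^\T\nabla_WW=\theta$, where $\theta\coloneqq W^\T\nabla^2X\,W/\rho$. Thus $hW-\nabla_WW=R+\theta n$ with $R^\T n\equiv0$. By Lemmas~\ref{lem:point} and~\ref{lem:W},
\[
\|R\|\le|h|w+4Kw^2,\qquad|\theta|\le Kw^2,\qquad\|\nabla\theta\|\le10K^2w^2 .
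\]
We have $\delta(\theta n)=H\theta+n^\T\nabla\theta$. Also, \eqref{eq:tang} with $V=\rho R$ gives $\int\delta R\,d\omega=-\int R^\T\nabla\ln\rho\,d\omega$. Combining these facts, we obtain
\[
\|h\|_2^2\le(1+30K^2)T^2+KT\|h\|_2+K\int|H|w^2\,d\omega .
\]
On $E$ we have $|H|\le2\zeta$, and outside $E$ we have $|H|\le3|H-\zeta|$. Hence \eqref{eq:bad}, Lemma~\ref{lem:upper} and \eqref{eq:r} give
\[
\int|H|w^2\,d\omega\lesssim\zeta T^2+Ke^{CK^2-cr}T^2\lesssim\zeta T^2 .
\]
Since $K\le\zeta$, it follows that $\|h\|_2^2\lesssim(1+K\zeta)T^2$. Now use \eqref{eq:CR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We estimate the three terms of $Q$ in \eqref{eq:Q} under Assumption~\ref{assum}. By \eqref{eq:bad} and Lemmas~\ref{lem:upper} and~\ref{lem:lower},
\begin{align*}
\int HZ^2\,d\omega&\ge\frac\zeta2\|Z\|_2^2-\|(H-\zeta)1_{S\setminus E}\|_2\,\|Z\|_4^2\\
&\ge\Big(\frac\zeta2-CKe^{CK^2-cr}(1+K\zeta)\Big)\|Z\|_2^2 .
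\end{align*}
Since $\int Z\,d\omega=0$, the same two lemmas give
\[
\Big|\int Z\psi\,d\omega\Big|\le\|Z\|_2\|\psi-\lambda\|_2\le CK\sqrt{1+K\zeta}\,\|Z\|_2^2 .
\]
The third term is at most $K\|Z\|_2^2$ in absolute value, by Lemma~\ref{lem:point}.

By \eqref{eq:r}, we have $1+K\zeta\le(1+K^2)r\le2r^2/C_0$ and $r\ge C_0/2$. Also $\|Z\|_2>0$ by Lemma~\ref{lem:lower}. For a sufficiently large absolute constant $C_0$, we conclude that
\[
\frac Q{K\|Z\|_2^2}\ge\frac r2-1-\frac{Cr}{\sqrt{C_0}}-Cr^2e^{-cr/2}>0 .
\]
Thus $\partial_v^2q_\eps(x)<0$ if $v$ is not parallel to $x$. If it is parallel, then $\partial_v^2q_\eps(x)=0$ by homogeneity. Hence $q_\eps$ is concave on every segment of $\R^m_+$ in case (i), or of $\R^m$ in case (ii), that avoids the origin. Since $m\ge2$ and $q_\eps$ is continuous, it is concave on the remaining segments as well.
\end{proof}

\section{Necessity of the conditions on the level}\label{sect:sharp}

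In this section we give two families of lognormal vectors for which no exact uncertainty set exists. The first concerns the lower limit on $z$ in Theorem~\ref{thm:main}, and the second concerns the upper limit. In both, $0<\sigma\le1$, and the variables denoted by $\xi$ are independent and standard normal.

\subsection{A factor model with unequal loadings}

Let $N\ge1$ be an integer and $0<\eta\le1$. Consider the $2N+1$ parameters
\[
\ln a_0=\sigma\xi_0,\qquad\ln a_i=\sigma(\beta_i\xi_0+\xi_*+\eta\,\xi_i),\quad i=1,\dots,2N,
\]
where $\beta_i=1$ for $i\le N$ and $\beta_i=2$ for $i>N$. All correlations are positive, and all volatilities are at most $\sqrt6\,\sigma$.

\begin{prop}\label{prop:low}
Suppose that $\sqrt N/\eta\ge12$, and let $k\coloneqq\sigma\sqrt N/\eta$. Then $K\le27k$, and $q_\eps$ is not concave on the nonnegative orthant for any $0<z<k/6$.
\end{prop}
\begin{proof}
For $y\in\R^{2N+1}$, put $y_*\coloneqq y_0+\sum_{i\ge1}\beta_iy_i$. Then $y^\T\Sigma y\ge\sigma^2(y_*^2+\eta^2\sum_{i\ge1}y_i^2)$, so $\Sigma\succ0$. By the Cauchy--Schwarz inequality,
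\[
y^\T(\Sigma\circ\Sigma)y\le36\sigma^4\Big(|y_*|+3\sum_{i\ge1}|y_i|\Big)^2\le36\sigma^2\Big(1+\frac{18N}{\eta^2}\Big)y^\T\Sigma y .
\]
This gives $K\le27k$.

Suppose that $q_\eps$ is concave on the orthant. By continuity, its Hessian is negative semidefinite at the boundary point $x$ with $X=a_0$. By \eqref{eq:Q}, the function $I_1(s)\operatorname{Var}(Y_v\mid X=s)$ then has a nonnegative derivative at $s=t$ for every $v$. Indeed, it differs from $I_{(Y-\bar Y)^2}(s)$ by $O((s-t)^2)$.

Take $v_0=0$, $v_i=y_1e^{\sigma z}/N$ for $1\le i\le N$, and $v_i=y_2e^{2\sigma z}/N$ for $i>N$. With $s=e^{\sigma(u-z)}$, the above function is a positive constant times
\[
e^{(z-\sigma)u-u^2/2}\left(y_1^2e^{2\sigma u}+2\varrho\,y_1y_2e^{3\sigma u}+y_2^2e^{4\sigma u}\right),
\qquad\frac1\varrho=1+\frac{e^{\sigma^2}(e^{\sigma^2\eta^2}-1)}{N(e^{\sigma^2}-1)} .
\]
Its derivative at $u=0$ is the quadratic form
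\[
(z+\sigma)y_1^2+2\varrho(z+2\sigma)y_1y_2+(z+3\sigma)y_2^2 .
\]
This form is nonnegative only if $(z+2\sigma)^2(1-\varrho^2)\ge\sigma^2$. Since $e^{\sigma^2\eta^2}-1\le\eta^2(e^{\sigma^2}-1)$, we have $1-\varrho^2\le2e\eta^2/N\le9\eta^2/N$. Hence $z\ge k/3-2\sigma\ge k/6$.
\end{proof}

Proposition~\ref{prop:low} has the following consequences.
\begin{enumerate}
\item Since $k>0$ is arbitrary, every sufficient condition in terms of $K$ must require $z\ge K/162$. The lower limit in Theorem~\ref{thm:main}(ii) therefore has the optimal order, and so does the one in (i) when $K\le1$.
\item Take $N=1$ and $\eta$ small. Then convexity fails at any prescribed level for three positively correlated parameters of arbitrarily small volatility.
\item Take $\eta=1$ and $N\ge144$. Then all correlations between the $\ln a_i$ lie in $[1/2,5/6]$, yet convexity requires $\eps\le e^{-\sigma^2N/72}$. Bounds on volatilities and pairwise correlations thus cannot give a dimension-free level.
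\end{enumerate}

\subsection{Decisions of both signs}

Let $\ln a_1=\sigma\xi_1$ and $\ln a_2=\sigma(2\xi_1+\xi_2)$, and define $a_3,a_4$ in the same way from $\xi_3,\xi_4$. Here $K$ is an absolute constant times $\sigma$. The construction below is a lognormal version of the defaultable bond example of \cite{Art99}.

\begin{prop}\label{prop:high}
If $z\ge C\sigma^{-1}\ln(2/\sigma)$ for a suitable absolute constant $C$, then $q_\eps$ is not concave on $\R^4$.
\end{prop}
\begin{proof}
Let $U\coloneqq(\xi_1+\xi_2)/\sqrt2$ and $U'\coloneqq(\xi_1-\xi_2)/\sqrt2$. Define
\[
R\coloneqq a_1-e^{-\sqrt2\sigma z}a_2=e^{\sigma(U+U')/\sqrt2}\big(1-e^{\sqrt2\sigma(U-z)}\big),\qquad R'\coloneqq a_3-e^{-\sqrt2\sigma z}a_4 .
\]
Since $R\le0$ if and only if $U\ge z$, both $R$ and $R'$ have $\eps$-quantile zero.

Conditionally on $U\ge z$, the density of $U$ is at most $2z$, by \eqref{eq:mills}. Hence the events $U\ge z+1/(40z)$, $U'\ge-2$ and $\xi_3\le2$ occur together with conditional probability at least $0.89$. When they do, the assumption on $z$ gives
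\[
-R\ge e^{\sigma(z-2)/\sqrt2}\,\frac{\sigma}{40z}>e^{2\sigma}\ge R' .
\]
By symmetry and inclusion--exclusion, $\prob{R+R'<0}\ge1.78\,\eps-\eps^2>\eps$. Thus the $\eps$-quantile of $R+R'$ is negative. This is impossible if $q_\eps$ is concave, since a concave positively homogeneous function is superadditive.
\end{proof}

The restriction to $x\ge0$ in Theorem~\ref{thm:main}(i) is therefore necessary. Moreover, for small $K$, the upper limit $c_0/K$ in (ii) cannot be increased by more than a factor of order $\ln(1/K)$.

\section{Conclusion}\label{sect:conc}

We showed that linear chance constraints with correlated lognormal parameters are exactly robust constraints over compact convex sets of positive vectors. The admissible levels depend on the covariance matrix only through $K$, and not on the dimension. For small $K$, the resulting ranges are optimal in the worst case over $\Sigma$, up to a constant at one end and a logarithm at the other.

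Three questions remain open. First, for large $K$ we proved only that the worst-case threshold for nonnegative decisions lies between $cK$ and $CK^3$. Second, we did not compute $C_0$ and $c_0$, so the theorem does not by itself certify a specific level such as $1\%$ for a given data set. Third, we have no closed form for $\mathcal U_\eps$. It would be useful to know how closely it can be approximated by sets with explicit dual reformulations, such as those of \cite{Tan26}.

\end{document}
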